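# On Fitting Group Lasso Paths with Few Active Groups in Nearly Linear Time under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathwise solvers for the lasso and the group lasso fit a small working set and then scan the $n\times p$ feature matrix to check optimality, typically at least once per regularization value. We show that, in the Gaussian regression model, all of these checks together can cost as little as polylogarithmically many scans, whatever the design. Let $S$ be the number of regularization values plus the number of columns in groups that become active or nearly active. Suppose that the group sizes and the signal-to-noise ratio are bounded and that $S\le\min(n^{1/2},p^{1/4})$. Then a randomized algorithm fits the least squares group elastic net path to high accuracy in $\tilde O(np)$ operations, with high probability. No restricted eigenvalue, incoherence or margin condition is needed. The main step shows that, once a few random groups are projected out, the noise keeps most groups away from their thresholds, simultaneously for all sparse models.

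## 1 Group Lasso Path Problem

The group lasso [Yuan and Lin, 2006], in its elastic net form [Zou and Hastie, 2005], is the problem

$$\underset{\beta\in\mathbb R^p}{\text{minimize}}\ \ \frac12\|y-X\beta\|^2+\lambda P(\beta),\qquad P(\beta):=\sum_{j=1}^G w_j\Big(\alpha\|\beta_j\|+\frac{1-\alpha}2\|\beta_j\|^2\Big).\tag{1}$$

Here $X=[X_1\,\dots\,X_G]$ with $X_j\in\mathbb R^{n\times p_j}$, $w_j>0$ and $\alpha\in(0,1]$. Unmarked norms are Euclidean or operator norms, and $d:=\max_jp_j$. The lasso is the case $d=\alpha=1$.

For a set $W$ of groups, the *restricted problem* is (1) with $\beta_j=0$ for $j\notin W$. Its fit $f_W(\lambda)=X\beta$ and its residual $r_W(\lambda)=y-f_W(\lambda)$ are unique. We write $r(\lambda)$ for the residual of the full problem. A restricted solution solves (1) if and only if it passes the *KKT check*

$$\|X_j^\top r_W(\lambda)\|\le t_j(\lambda):=\lambda\alpha w_j\qquad\text{for all } j\notin W.\tag{2}$$

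Exact block updates make restricted problems cheap [Foygel and Drton, 2010, Yang, 2023, Yang and Hastie, 2024]. When few groups are active, the remaining bottleneck is (2). It costs $np$ operations, and it is repeated whenever $\lambda$ or $W$ changes. We ask whether a whole sparse path can be fitted in about the time needed to read $X$.

We measure sparsity by the groups that are active or nearly active somewhere on the path above $\lambda$:

$$A_\delta(\lambda):=\big\{j:\ \|X_j^\top r(\lambda')\|\ge(1-\delta)\,t_j(\lambda')\ \text{ for some }\lambda'\ge\lambda\big\}.$$

The tolerance $\delta$ enters our bounds only through its logarithm, so it can be as small as a numerical precision. Given a bound $R\ge\|y\|$ and a smallest regularization value $\underline\lambda>0$, put

$$\kappa:=\max\Big\{2,\ \max_j\frac{R\,\|X_j\|_F}{t_j(\underline\lambda)}\Big\},\qquad \lambda_0:=\kappa\underline\lambda .$$

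The solution is zero for $\lambda\ge\lambda_0$. The number $\kappa$ involves only the scale of the columns and is not a condition number. We count operations on real numbers, and $\tilde O$ hides powers of $\log\big(npS\kappa/(\delta\varepsilon)\big)$.

**Theorem 1.1** (Path Fitting for Arbitrary Designs). *Fix $X$, $w$, $\alpha$, $R$, $\underline\lambda$, integers $s,K\ge1$ and $\delta,\varepsilon\in(0,\frac12)$. Let $S:=s+K$, and assume that $d\le n$ and $S\le n$. Algorithm 1 takes a response $y$ with $\|y\|\le R$ and values $\lambda_0\ge\lambda_1>\dots>\lambda_K\ge\underline\lambda$, which may depend on $y$. It has the following guarantees.*

*(i) For every such $y$, the following holds with probability at least $1-\varepsilon$. For each $k$ such that $A_\delta(\lambda_k)$ has at most $s$ columns, the algorithm outputs a set $W\subseteq A_\delta(\lambda_k)$ that satisfies (2) exactly at $\lambda_k$. It also outputs a vector supported on $W$ whose objective is within $\delta^2R^2$ of the minimum of (1).*

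*(ii) Let $y\sim\mathcal N(\mu,\sigma^2I_n)$, with $\mu\in\mathbb R^n$ arbitrary and $\sigma>0$, and let $\rho:=1+R/(\sigma\sqrt n)$. Outside an event of probability $\varepsilon$, whenever $\|y\|\le R$ the total number of operations is*

$$\tilde O\big(\rho\,d\,p\,(n+S^2)+nd^2S^4\big).\tag{3}$$

With $R=\|\mu\|+\sigma\big(\sqrt n+\sqrt{2\log(1/\varepsilon)}\big)$, the condition $\|y\|\le R$ fails with probability at most $\varepsilon$. Thus $\rho$ is essentially one plus the square root of the signal-to-noise ratio. Apart from the bound $R$, the algorithm uses neither $\mu$ nor $\sigma$.

For bounded $\rho$ and $d$, and $S\le\min(n^{1/2},p^{1/4})$, the bound (3) is $\tilde O(np)$. This covers polynomially many active groups and regularization values. It also covers designs with $p\approx n$, and designs whose columns are arbitrarily close to collinear. For groups of equal size, the term $npd$ is the cost of the groupwise singular value decompositions that Yang [2023] computes before fitting begins.

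## 2 Optimizer Algorithm

Least angle regression (LARS) makes one pass over $X$ per breakpoint [Efron et al., 2004]. Pathwise coordinate descent with strong rules makes at least one per regularization value [Friedman et al., 2010, Tibshirani et al., 2012]. Sequential and dynamic safe rules make one whenever they recenter their safe region [Wang et al., 2015, Ndiaye et al., 2017]. Batch screening often verifies several values in a pass, but it is not guaranteed to do so [Qian et al., 2020].

Faster guarantees are known under other assumptions. A proximal gradient homotopy needs logarithmically many passes under a restricted eigenvalue condition [Xiao and Zhang, 2013]. Interior point methods solve one linear program with $n$ equations and $p$ variables in time $\tilde O(np+n^{2.5})$ [van den Brand et al., 2021]. For convex blocks of bounded size they take $\tilde O(np+n^{11})$ [Liu et al., 2025]. These bounds concern a single problem and are nearly linear only when $p\gg n$. Smoothed analyses of the lasso path perturb the design and count breakpoints [Li and Singer, 2018, Sharma, 2026], whereas our design is fixed. We know of no earlier nearly linear bound for arbitrary designs with $p\approx n$ and polynomially many active variables, even for the lasso at a single $\lambda$.

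Our method has three parts.

1. We order the KKT checks so that the residual travels a total distance $\tilde O(R)$ (Section 2.1).
2. We estimate each change in $X_j^\top r$ by sampling. Tracking a group to precision $\eta$ along the whole path costs roughly $\sqrt nR/\eta$ per column, and each group receives only the precision it needs (Sections 2.2 and 2.3).
3. We show that only a fraction of about $\eta/\sigma$ of the groups ever needs precision $\eta$ (Section 2.4). Each precision therefore costs about $p\sqrt nR/\sigma$ in total (Section 2.5).

The third part is the main difficulty. The residual depends on the noise through a selected model. Moreover, the claim is false if precision is measured naively, because near copies of an active column all stay close to their thresholds. We therefore measure precision after projecting out a random sample of groups, and we construct estimates whose errors shrink under the same projection.

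Several ingredients are borrowed. Sampled inner products go back in this setting to Clarkson et al. [2012], and sampling from differences of iterates is due to Carmon et al. [2019]. Adaptive precision is used by Bagaria et al. [2021], and Doriguello et al. [2025] sample inside an approximate LARS. Refreshing estimates on a dyadic schedule is standard in fast interior point methods. Using a random subset to control most of the other constraints is an idea of Clarkson [1995] and Cohen et al. [2015].

### 2.1 Pathwise Bisection

As Yang [2023, Appendix C] observes, the dual of (1) is not a projection problem when $\alpha<1$. The following standard stability properties need only monotonicity of the subdifferential, so they hold for every $\alpha$. We write $f_W(\lambda,y)$ to show the dependence on the response.

**Lemma 2.1** (Stability). *The map $y\mapsto f_W(\lambda,y)$ is 1-Lipschitz and depends only on the projection of $y$ onto the column space of $X_W$. Moreover $\|r_W(\lambda)\|\le\|y\|$, and*

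$$\|f_W(\lambda,y)-f_W(\lambda',y)\|\le\|y\|\,|\log(\lambda/\lambda')|.$$

The proof is in Appendix A.1. Set $\gamma:=\delta/(100\kappa S)$. By the definition of $\kappa$,

$$\|u\|\le\gamma R\quad\Longrightarrow\quad\|X_j^\top u\|\le0.01\,\delta\,t_j(\lambda)\quad\text{for all }j\text{ and all }\lambda\ge\underline\lambda.\tag{4}$$

Algorithm 1 calls a routine $\mathrm{Check}(W,\lambda)$, which returns either $\infty$ or a group outside $W$. We call an answer *sound* in two cases: it is $\infty$ and (2) holds, or it is a group $j$ with $\|X_j^\top r_W(\lambda)\|\ge(1-0.6\delta)\,t_j(\lambda)$.

**Algorithm 1: Pathwise Bisection**

```
W ← ∅;  a ← λ_0;  k ← 1
while k ≤ K and W has at most s columns do             (one phase)
    Δ ← γ
    repeat
        b ← max(a·exp(−Δ), λ_k);  j ← Check(W, b)
        if j = ∞ then a ← b;  Δ ← 2Δ
    until j ≠ ∞ or a = λ_k
    if j = ∞ then
        output W and the last restricted solution;  k ← k + 1
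    else
        while log(a/b) > γ do
            m ← sqrt(ab);  j' ← Check(W, m)
            if j' = ∞ then a ← m else (b, j) ← (m, j')
        W ← W ∪ {j}
```

Let $W^{(q)}$, $\lambda^{(q)}$ and $j^{(q)}$ be the arguments and the answer of the $q$th check. Put $r^{(q)}:=r_{W^{(q)}}(\lambda^{(q)})$ and $r^{(0)}:=y$.

**Lemma 2.2** (Few Checks along a Short Route). *Let $L:=\lceil\log_2((\log\kappa)/\gamma)\rceil$. Algorithm 1 makes at most $Q:=2S(2L+1)=\tilde O(S)$ checks. If all answers are sound, then its output sets are as in Theorem 1.1(i), and*

$$\sum_q\|r^{(q)}-r^{(q-1)}\|\le(3\log\kappa+1)R.$$

*Proof.* Each phase adds a group or increases $k$, so there are at most $2S$ phases. A phase makes at most $L+1$ checks while doubling and at most $L$ while bisecting.

Assume that all answers are sound. Then (2) always holds for the current pair $(W,a)$, so $r_W(a)=r(a)$. Enlarging $W$ preserves this property. When $j$ is added we have $\log(a/b)\le\gamma$, so Lemma 2.1 and (4) give

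$$\|X_j^\top r(a)\|\ge\big((1-0.6\delta)(1-\gamma)-0.01\delta\big)t_j(a)\ge(1-\delta)t_j(a).$$

Hence $W\subseteq A_\delta(\lambda_k)$ throughout. In particular, the algorithm stops early only if this set has more than $s$ columns.

Consider a phase whose doubling stage lowers $\log a$ by $g$. A failed doubling step has length at most $g+\gamma$ in $\log\lambda$, and the bisection steps have total length at most $g+\gamma$. The last checked value is within $\gamma$ of the final $a$ on this scale. The phase therefore moves $\log\lambda$ by at most $3g+3\gamma$. Changing $W$ at $a$ does not move the residual. The values of $g$ sum to at most $\log\kappa$, and $6S\gamma\le1$. Lemma 2.1 now gives the bound. ∎

The proof is unchanged if the target $\lambda_k\in[\underline\lambda,a]$ is chosen anew at the start of each phase.

### 2.2 Sparse Surrogates

Let $H:=\lceil\log_2Q\rceil$. Draw groups $J_1,J_2,\dots$ independently, choosing $j$ with probability $p_j/p$. For each *level* $0\le h<H$, define

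$$\eta_h:=\frac{2^{-h}R}{\sqrt{nd}},\qquad V_h:=\text{the column space of }[X_{J_1}\,\dots\,X_{J_{2^hS}}],\qquad B_{jh}:=\Pi_{V_h^\perp}X_j,$$

where $\Pi$ denotes orthogonal projection. The next lemma replaces a vector by a surrogate whose inner products are cheap. Up to a negligible term, the error behaves like a short vector orthogonal to $V_h$.

**Lemma 2.3** (Surrogates). *There is a randomized procedure that uses $\tilde O(np+nd^2S^4)$ operations of preprocessing and then does the following. Given $h<H$ and $v$ with $\|v\|\le4R$, it builds a representation of a vector $\hat v$ in $\tilde O(ndS^2)$ operations. For every group $j$:*

*(a) $X_j^\top\hat v$ can be computed in $p_j\cdot\tilde O\big(2^hd\,(S+n\|v\|/R)\big)$ operations;*

*(b) $X_j^\top(v-\hat v)=X_j^\top(\zeta+u)$ for some $\zeta\in V_h^\perp$ and $u\in\mathbb R^n$ with*

$$\|\zeta\|\le\frac{\eta_h}{H+1},\qquad\|u\|\le\frac{\gamma R}{H+1}.$$

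*Part (b) holds with probability at least $1-\varepsilon/4$, simultaneously over any $QH$ adaptively chosen calls.*

The vector $\zeta$ depends on $j$. The construction is given in Appendix B.1.

### 2.3 KKT Check with Adaptive Precision

The $q$th check first solves the restricted problem to objective error $\gamma^2R^2/2$. This takes $\tilde O(ns^2+s^4)$ operations and gives a residual $\tilde r^{(q)}$ with $\|\tilde r^{(q)}-r^{(q)}\|\le\gamma R$ (Appendix A.2). Any solver that reaches this accuracy may be used, including block coordinate descent. Put $\tilde r^{(0)}:=y$.

Let $q^-$ be $q$ with its lowest nonzero binary digit cleared, and let $v_q:=\tilde r^{(q)}-\tilde r^{(q^-)}$. Then $\|v_q\|\le4R$. Let $I(q)$ be the set of positive terms in the sequence $q,q^-,(q^-)^-,\dots$. It has at most $H+1$ elements, and

$$\tilde r^{(q)}=y+\sum_{i\in I(q)}v_i.$$

Intervals $(q^-,q]$ of equal length are disjoint. If all answers are sound, Lemma 2.2 therefore gives

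$$\sum_q\|v_q\|\le(H+1)(3\log\kappa+1+2Q\gamma)R=\tilde O(R).\tag{5}$$

At check $q$ we build a surrogate $\hat v_{q,h}$ of $v_q$ for every $h<H$. The level $h$ estimate of $X_j^\top r^{(q)}$ is

$$\hat c:=X_j^\top y+\sum_{i\in I(q)}X_j^\top\hat v_{i,h}.$$

Each term is computed when it is first needed and is then stored.

In preprocessing we also compute matrices $\Gamma_{jh}$ and numbers $g_{jh}$ such that

$$B_{jh}^\top B_{jh}\preceq\Gamma_{jh}\preceq9B_{jh}^\top B_{jh},\qquad\|\Gamma_{jh}\|\le g_{jh}\le2\|\Gamma_{jh}\|.\tag{6}$$

This takes $\tilde O(npd+nd^2S^2)$ operations and succeeds with probability at least $1-\varepsilon/4$ (Appendix B.2). Our test statistic is

$$U_{jh}:=\Big(\|\hat c\|^2+2\eta_h\sqrt{\hat c^\top\Gamma_{jh}\hat c}+\eta_h^2\,g_{jh}\Big)^{1/2}.$$

Each group has a level $h_j\in\{0,\dots,H\}$, which starts at zero and persists between checks.

**Algorithm 2: Check$(W,\lambda)$**

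```
solve the restricted problem to get the residual r̃;  build the new surrogates
for j ∉ W in increasing order do
    if h_j = H or U_{j,h_j} > (1 − 0.1δ)·t_j(λ) then
        compute X_jᵀ r̃ directly
        if ‖X_jᵀ r̃‖ > (1 − 0.5δ)·t_j(λ) then return j
        if h_j < H then h_j ← h_j + 1                   (promotion)
return ∞
```

**Lemma 2.4** (Soundness and Promotions). *Assume Lemma 2.3(b) and (6). Then all answers are sound. Further, let $j\notin W^{(q)}$ with $j<j^{(q)}$, and write $c=X_j^\top r^{(q)}$ and $t=t_j(\lambda^{(q)})$. Then:*

*(a) $\|c\|\le t$;*

*(b) if $j$ is promoted from level $h$ at this check, then $\|c+X_j^\top\zeta\|>(1+0.25\delta)t$ for some $\zeta\in V_h^\perp$ with $\|\zeta\|\le14\eta_h$.*

*Proof.* By (4), a directly computed correlation is within $0.01\delta t$ of the exact one. A returned group thus has $\|c\|\ge(1-0.51\delta)t$. A group that is computed directly and is not returned has

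$$\|c\|\le(1-0.49\delta)t.\tag{7}$$

Now let $h=h_j<H$, and drop the subscripts on $B$, $U$ and $\eta$. By Lemma 2.3(b) and (4),

$$c=\hat c+X_j^\top\zeta_0+e,\qquad\zeta_0\in V_h^\perp,\quad\|\zeta_0\|\le\eta,\quad\|e\|\le0.02\delta t.\tag{8}$$

Define $F(x):=\max\{\|\hat c+X_j^\top\zeta\|:\zeta\in V_h^\perp,\ \|\zeta\|\le x\}$. On $V_h^\perp$ we have $X_j^\top\zeta=B^\top\zeta$. Expanding the square gives

$$\|\hat c\|^2+\max\{2x\|B\hat c\|,\ x^2\|B\|^2\}\ \le\ F(x)^2\ \le\ \|\hat c\|^2+2x\|B\hat c\|+x^2\|B\|^2 .$$

For the lower bound, take $\zeta$ along $B\hat c$, or along a top left singular vector of $B$ with the appropriate sign. Together with (6), this yields

$$F(\eta)^2\le U^2\le\|\hat c\|^2+6\eta\|B\hat c\|+18\eta^2\|B\|^2\le F(6\eta)^2.$$

If $U\le(1-0.1\delta)t$, then (8) gives $\|c\|\le U+0.02\delta t\le t$. With (7), this proves (a) and soundness.

If $j$ is promoted, then $F(6\eta)>(1-0.1\delta)t$. By (8), there is $\zeta_1\in V_h^\perp$ with $\|\zeta_1\|\le7\eta$ and $\|c+X_j^\top\zeta_1\|>(1-0.12\delta)t$. Using (7),

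$$\|c+2X_j^\top\zeta_1\|\ge2\|c+X_j^\top\zeta_1\|-\|c\|>(1+0.25\delta)t.\qquad∎$$

### 2.4 Few Groups Need High Precision

This is the only section that uses the noise. A *scenario* is a list $C=(C_1,\dots,C_G)$ of closed convex sets $C_j\subseteq\mathbb R^{p_j}$. Given a subspace $V$ and $\eta>0$, call group $j$ *critical for $(C,V,\eta)$* if

$$X_j^\top y\in C_j,\qquad\text{but}\qquad X_j^\top(y+\zeta)\notin C_j\ \text{ for some }\zeta\in V^\perp\text{ with }\|\zeta\|\le\eta.$$

For a fixed scenario, each group is unlikely to be critical. These events can be perfectly correlated across groups, however, and that rules out a union bound over scenarios. A random choice of $V$ restores an exponential tail.

**Theorem 2.5** (Uniform Bound on Critical Groups). *Let $y\sim\mathcal N(\mu,\sigma^2I_n)$, and let $\mathcal C$ be a fixed finite family of scenarios. Let $V$ be the column space of $X_{J_1},\dots,X_{J_M}$, where the $J_i$ are drawn as in Section 2.2, independently of $y$. For $\theta\in(0,1)$, with probability at least $1-\theta$, every $C\in\mathcal C$ satisfies*

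$$\frac1p\sum_{j\text{ critical for }(C,V,\eta)}p_j\ \le\ \frac{4\sqrt d\,\eta}{\sigma}+\frac{4\log(2|\mathcal C|/\theta)}{M}.$$

*Proof.* Fix $C$, and put $a:=\sqrt d\,\eta/\sigma$ and $x:=\log(2|\mathcal C|/\theta)$. Let $E_i$ be the column space of the first $i$ sampled groups. Let $\phi_i$ be the fraction of columns that belong to groups critical for $(C,E_i,\eta)$. The spaces $E_i^\perp$ decrease, so $\phi_0\ge\dots\ge\phi_M$. Let $Z_i$ indicate that $J_i$ is critical for $(C,E_{i-1},\eta)$. We bound $\sum_iZ_i$ in two ways.

First condition on the sample, and reveal $\Pi_{E_1}y,\Pi_{E_2}y,\dots$ in turn. The variable $Z_i$ is determined by $\Pi_{E_i}y$. The space $N:=E_i\cap E_{i-1}^\perp$ has dimension at most $d$. The vector $z:=\Pi_Ny$ is Gaussian on $N$ with covariance $\sigma^2I$, and it is independent of $\Pi_{E_{i-1}}y$. For $\zeta\in E_{i-1}^\perp$ we have $X_{J_i}^\top\zeta=X_{J_i}^\top\Pi_N\zeta$. So $Z_i=1$ means that the convex set

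$$\{z'\in N:\ X_{J_i}^\top(\Pi_{E_{i-1}}y+z')\in C_{J_i}\}$$

contains $z$ but does not contain the ball of radius $\eta$ around $z$ in $N$. This is impossible if $N=\{0\}$. Otherwise its conditional probability is at most $a$, by Lemma C.1. Hence $\mathbb E[e^{Z_i}\mid\Pi_{E_{i-1}}y]\le e^{2a}$, and Markov's inequality gives

$$\mathbb P\Big(\sum_{i=1}^MZ_i>2aM+x\Big)\le e^{-x}.$$

Next condition on $y$, and reveal $J_1,J_2,\dots$ in turn. Now $Z_i$ has conditional mean $\phi_{i-1}$, so

$$\mathbb E[e^{-Z_i}\mid y,J_1,\dots,J_{i-1}]=1-(1-e^{-1})\phi_{i-1}\le e^{-\phi_{i-1}/2}.$$

It follows that $\mathbb E\exp\big(\sum_i(\phi_{i-1}/2-Z_i)\big)\le1$. Since $\phi_{i-1}\ge\phi_M$,

$$\mathbb P\Big(\tfrac12M\phi_M>\sum_{i=1}^MZ_i+x\Big)\le e^{-x}.$$

Outside these two events, $\phi_M\le4a+4x/M$. A union bound over $\mathcal C$ finishes the proof. ∎

**Lemma 2.6** (Population of the Levels). *Let $y\sim\mathcal N(\mu,\sigma^2I_n)$. Outside an event of probability $\varepsilon/2$, the following is true. If $\|y\|\le R$ and the assumptions of Lemma 2.4 hold, then for every $h\le H$ the groups that ever reach level $h$ have $\tilde O(2^{-h}\rho p)$ columns in total.*

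*Proof.* We construct a nonrandom family of scenarios that approximates every possible run. For each set $W$ with at most $s$ columns, consider the ball of radius $R$ in the column space of $X_W$. Fix a $\gamma R$-net inside this ball with at most $(3/\gamma)^s$ points.

A *record* of a run consists of:

- the sets $W^{(q)}$ and the answers $j^{(q)}$;
- the values $\bar\lambda^{(q)}$ obtained by rounding $\lambda^{(q)}$ up to the grid $\underline\lambda e^{\gamma\mathbb Z}$;
- a net point $\bar y$ within $\gamma R$ of the projection of $y$ onto the column space of the last checked working set.

The working sets start empty and grow by at most one group per check. The number of possible records is therefore at most

$$Q\,\big((G+1)^2(2+\gamma^{-1}\log\kappa)\big)^Q(3/\gamma)^s=\exp\big(\tilde O(S)\big).$$

A record determines the vectors $\bar f^{(q)}:=f_{W^{(q)}}(\bar\lambda^{(q)},\bar y)$, and with them the scenario

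$$C_j:=\bigcap_{q:\ j\notin W^{(q)},\ j<j^{(q)}}\Big\{u:\ \|u-X_j^\top\bar f^{(q)}\|\le(1+0.1\delta)\,t_j(\bar\lambda^{(q)})\Big\}.$$

Let $\mathcal C$ be the family of scenarios of all possible records. It depends neither on $y$ nor on the sample.

Consider the record of the actual run. By Lemma 2.1, $\|y-\bar f^{(q)}-r^{(q)}\|\le2\gamma R$. So by (4), $X_j^\top(y-\bar f^{(q)})$ is within $0.02\delta\,t_j(\lambda^{(q)})$ of $X_j^\top r^{(q)}$. Lemma 2.4(a) then shows that $X_j^\top y\in C_j$ for every $j$.

Suppose that $j$ is promoted from level $h$ at check $q$. The vector $\zeta$ of Lemma 2.4(b) satisfies

$$\|X_j^\top(y+\zeta-\bar f^{(q)})\|>(1+0.23\delta)\,t_j(\lambda^{(q)})>(1+0.1\delta)\,t_j(\bar\lambda^{(q)}),$$

because $e^\gamma\le1+0.01\delta$. Hence every group that reaches level $h+1$ is critical for $(C,V_h,14\eta_h)$.

Apply Theorem 2.5 for each $h<H$, with $M=2^hS$ and $\theta=\varepsilon/(2H)$. The fraction of columns that reach level $h+1$ is at most

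$$\frac{56\cdot2^{-h}R}{\sigma\sqrt n}+\frac{\tilde O(S)}{2^hS}=\tilde O(2^{-h}\rho).$$

The claim for level zero is trivial. ∎

The lemma bounds the groups that need high precision at *any* check. A union bound over the checks would lose a factor $Q$. We avoid that loss because the constraints that a group passes intersect in a single convex set.

### 2.5 Operation Count

*Proof of Theorem 1.1.* For every $y$ with $\|y\|\le R$, Lemma 2.3(b) and (6) hold with probability at least $1-\varepsilon/2$. Lemmas 2.4 and 2.2 then give (i), since $\gamma^2R^2/2\le\delta^2R^2$.

For (ii), assume also the conclusion of Lemma 2.6. The work has five parts.

1. *Preprocessing*, including $X^\top y$, costs $\tilde O(npd+nd^2S^4)$.

2. *Restricted solves and surrogates* cost $Q\cdot\tilde O(ns^2+s^4+ndS^2)$. This is $\tilde O(ndS^4)$ because $S\le n$.

3. *Inner products with surrogates.* Each $X_j^\top\hat v_{q,h}$ is computed at most once, and only if $j$ reaches level $h$. By Lemma 2.3(a), Lemma 2.6 and (5), level $h$ costs
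$$\tilde O(2^{-h}\rho p)\sum_q\tilde O\Big(2^hd\,\big(S+n\|v_q\|/R\big)\Big)=\tilde O\big(\rho dp(S^2+n)\big).$$
There are $H=\tilde O(1)$ such levels.

4. *Test statistics* cost $\tilde O(Qpd)$.

5. *Direct computations* cost $O(np_j)$ each. Those that end in a promotion cost $O(Hnp)$ in total, and those that end in a return cost $O(Qnd)$. The others concern groups at level $H$. They cost $Qn\cdot\tilde O(2^{-H}\rho p)=\tilde O(\rho np)$.

The sum is (3). ∎

## 3 Comparison with Existing Methods

### 3.1 Comparison with Least Angle Regression

The lasso path is piecewise linear, and LARS computes $K$ pieces with $K$ passes over $X$. Our method also recovers the continuous path. Assume that the columns are in general position, so that the full and restricted solutions are unique [Tibshirani, 2013]. By a *restricted step* we mean computing the next linear piece of a lasso path on at most $s$ columns. Its cost does not depend on $p$.

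**Corollary 3.1** (Continuous Lasso Path). *In the setting of Theorem 1.1, let $d=\alpha=w_j=1$, with columns in general position. Suppose that $A_\delta(\underline\lambda)$ has at most $s$ columns and that the path has fewer than $K$ breakpoints above $\underline\lambda$. With probability at least $1-\varepsilon$, the exact path on $[\underline\lambda,\infty)$ is obtained from Algorithm 1 and at most $2S$ restricted steps. Under Gaussian noise, the remaining work is bounded by (3), as in Theorem 1.1(ii).*

*Proof.* At the start of each phase, take as target the first breakpoint of the restricted path strictly below $a$, or $\underline\lambda$ if that comes first. Stop on reaching $\underline\lambda$.

During a phase, $r_W(\lambda)$ is affine in $\lambda$, so $|X_j^\top r_W(\lambda)|-\lambda$ is convex. Condition (2) holds at both ends of the interval that the phase covers. It therefore holds throughout that interval, and the restricted path equals the full path there.

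Suppose that a phase reaches a target above $\underline\lambda$ across which the full path is affine. The coefficients outside $W$ vanish just above the target, so they also vanish just below it. The restricted path then has no breakpoint there, a contradiction. So at most $K$ targets are reached, and the proof of Theorem 1.1 applies. ∎

### 3.2 Comparison with Working Set Methods

Repeated checks can be a real cost in our model, even at a single regularization value. Consider the lasso with $p=n-1$ columns $X_j=e_j-e_{j+1}$. Rotating the rows makes $X$ dense without changing the problem. For large $n$, let

$$s=\lfloor n^{1/4}\rfloor,\qquad\lambda=20\sigma\sqrt{\log n},\qquad\mu=\tfrac12\lambda s(s+1)\,e_1.$$

With probability at least $1-2/n$, we have $\|y-\mu\|_\infty\le\lambda/10$. Assume this event.

The residual at $\lambda'\ge\lambda$ is the projection of the response onto $\{r:|r_j-r_{j+1}|\le\lambda'\text{ for all }j\}$. This set is a sublattice, so the projection preserves order [Topkis, 1978]. The projection also commutes with adding a constant, and it is therefore nonexpansive in $\ell_\infty$.

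For the response $\mu$, the KKT conditions give the residual $r_i=(c-\lambda'i)_+$, with $c$ chosen so that $\sum_ir_i=\sum_i\mu_i$. It vanishes for $i>s$, and it equals $\lambda(s+1-i)_+$ at $\lambda'=\lambda$. For the response $y$, it follows that $A_{1/4}(\lambda)\subseteq\{1,\dots,s\}$. It also follows that $r_s(\lambda)\ge0.9\lambda>y_s$, so column $s-1$ or column $s$ is active.

Now consider any method that starts from the empty set and admits only columns whose absolute correlation with a restricted residual exceeds $\lambda/2$. If $W\subseteq\{1,\dots,k\}$, then $|X_j^\top r_W|\le\lambda/5$ for all $j\ge k+2$. The method thus needs at least $s-1$ successive checks. With one full pass per check, it uses $\Omega(n^{9/4})$ operations.

In this example $\rho=O(\sqrt{\log n})$, so Theorem 1.1 gives $\tilde O(n^2)$ operations.

### 3.3 Limitations

Our results are operation counts for the least squares loss. The logarithmic factors have not been optimized, and we make no claim about the speed of an implementation. The bound (3) does not exploit zeros in $X$. It grows linearly with $\rho$, so it gives no speedup for noiseless data. We do not know whether the factor $\rho d$ or the powers of $S$ are necessary.

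## A Restricted Problem Results

### A.1 Proof of Lemma 2.1

The component of $y$ orthogonal to the columns of $X_W$ only adds a constant to the restricted objective, so it does not affect the fit.

Let $(f,r)$ and $(f',r')$ be the fits and residuals for $(\lambda,y)$ and $(\lambda',y')$. Optimality says that $X_W^\top r/\lambda$ is a subgradient of the restricted penalty. By monotonicity of the subdifferential,

$$\langle r/\lambda-r'/\lambda',\ f-f'\rangle\ge0.$$

If $\lambda=\lambda'$, this gives $\|f-f'\|^2+\|r-r'\|^2\le\|y-y'\|^2$, which proves the Lipschitz property. Taking $y'=0$ gives $\|r\|\le\|y\|$.

If $y=y'$ and $c:=\lambda'/\lambda\le1$, then $f-f'=r'-r$, and the inequality becomes $\langle r'-cr,\ r'-r\rangle\le0$. So $r'$ lies in the ball with diameter $[cr,r]$. Hence $\|r-r'\|\le(1-c)\|r\|\le\|y\|\,|\log c|$. ∎

### A.2 Cost of a Restricted Solve

Let

$$a_j:=\min\Big\{\frac{R^2}{\lambda\alpha w_j},\ \frac{R}{\sqrt{\lambda(1-\alpha)w_j}}\Big\},$$

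where the second term is omitted if $\alpha=1$. A restricted solution has $\lambda P(\beta)\le R^2/2$, so it lies in the ellipsoid $\sum_{j\in W}\|\beta_j\|^2/a_j^2\le2$. On this ellipsoid, $\|X\beta\|\le\sqrt2\,s\kappa R$ and $\lambda P(\beta)\le3sR^2$. The objective thus varies by $O(s^2\kappa^2R^2)$ there.

The ellipsoid method minimizes a convex function over an ellipsoid in $\mathbb R^s$, to within a fraction $\theta$ of its range, in $O(s^2\log(1/\theta))$ steps [Bubeck, 2015, Section 2.2]. Once $X_W^\top X_W$ and $X_W^\top y$ are formed, each step costs $O(s^2)$. Objective error $\gamma^2R^2/2$ therefore takes $\tilde O(ns^2+s^4)$ operations.

Finally, the objective error of $\beta$ is at least $\frac12\|X\beta-f_W(\lambda)\|^2$. So the computed residual is accurate to $\gamma R$.

## B Sampling Results

Let $\Lambda:=c_0\log\big(npS\kappa/(\delta\varepsilon)\big)$ for a large absolute constant $c_0$. Each exceptional event below has probability at most $2e^{-\Lambda}$, and there are polynomially many such events in $npS\kappa/(\delta\varepsilon)$. The stated failure probabilities follow by a union bound.

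### B.1 Proof of Lemma 2.3

*Preprocessing.* The spaces $V_h$ are nested and are spanned by at most $dQS$ columns. Gram–Schmidt gives orthonormal bases for all of them in $\tilde O(nd^2S^4)$ operations.

Following Ailon and Chazelle [2009], let $\Phi:\mathbb R^n\to\mathbb R^{n'}$ be the following isometry. It pads a vector with zeros to a power of two $n'<2n$, applies independent random signs, and then applies the normalized Hadamard transform. We compute $\Phi X$ in $\tilde O(np)$ operations.

The *test vectors* are the basis vectors of the $V_h$, together with an orthonormal basis of the range of each $B_{jh}$. The latter bases are used only in the analysis. All test vectors are independent of $\Phi$. By Hoeffding's inequality, outside the exceptional events each test vector $b$ satisfies

$$\|\Phi b\|_\infty\le\sqrt{2\Lambda/n'}.\tag{9}$$

*One sampling step.* We use Maurey's sparsification [Pisier, 1981]. Given $v\ne0$, let $x=\Phi v$ and draw $m$ independent indices $i_1,\dots,i_m$ with probabilities $|x_i|/\|x\|_1$. Put

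$$z:=\frac{\|x\|_1}m\sum_{l=1}^m\operatorname{sign}(x_{i_l})\,e_{i_l},\qquad\mathcal S(v):=\Phi^\top z,\qquad\mathcal S(0):=0.$$

Then $\mathbb E\,\mathcal S(v)=v$, and $X_j^\top\mathcal S(v)=(\Phi X_j)^\top z$ costs $O(mp_j)$ operations.

For a test vector $b$, the number $b^\top\mathcal S(v)$ is an average of $m$ independent terms. By (9), each has absolute value at most $\|\Phi b\|_\infty\|x\|_1\le\sqrt{2\Lambda}\,\|v\|$. Hoeffding's inequality gives

$$|b^\top(v-\mathcal S(v))|\le2\Lambda\|v\|/\sqrt m\tag{10}$$

except with probability $2e^{-\Lambda}$. The indices are drawn afresh at each call, so this holds even when $v$ depends on $\Phi$ and on earlier calls.

*Removing the error in $V_h$.* Let

$$m:=\Big\lceil16\Lambda^2d\,\Big(2^hS+(H+1)^2\,\frac{\|v\|^2}{\eta_h^2}\Big)\Big\rceil,\qquad T:=\Big\lceil\log_2\frac{4(H+1)}\gamma\Big\rceil .$$

If $m\ge n$, take $\hat v:=v$, so that (b) is trivial. Otherwise put $v^{(0)}:=v$ and, for $0\le i<T$,

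$$\xi^{(i)}:=v^{(i)}-\mathcal S(v^{(i)}),\qquad v^{(i+1)}:=\Pi_{V_h}\xi^{(i)},\qquad\hat v:=\sum_{i<T}\mathcal S(v^{(i)}).$$

Each round costs $\tilde O(n+n\dim V_h)=\tilde O(ndS^2)$. The sum telescopes to

$$v-\hat v=\sum_{i<T}\Pi_{V_h^\perp}\xi^{(i)}+v^{(T)}.\tag{11}$$

Apply (10) to the at most $2^hSd$ basis vectors of $V_h$. This gives $\|v^{(i+1)}\|\le\frac12\|v^{(i)}\|$. Hence $u:=v^{(T)}$ satisfies $\|u\|\le\gamma R/(H+1)$.

Let $\zeta$ be the projection of $\sum_i\xi^{(i)}$ onto the range of $B_{jh}$. Then $\zeta\in V_h^\perp$, and (11) gives $X_j^\top(v-\hat v)=X_j^\top(\zeta+u)$. Applying (10) to the at most $d$ basis vectors of that range,

$$\|\zeta\|\le2\Lambda\sqrt{d/m}\,\sum_i\|v^{(i)}\|\le4\Lambda\sqrt{d/m}\,\|v\|\le\frac{\eta_h}{H+1}.$$

This proves (b).

In both cases, $X_j^\top\hat v$ costs $p_j\cdot\tilde O(\min(n,m))$ operations. Since $\min(n,A+B)\le A+\sqrt{nB}$ for $A,B\ge0$,

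$$\min(n,m)=\tilde O\Big(2^hdS+\frac{\sqrt{nd}\,\|v\|}{\eta_h}\Big)=\tilde O\Big(2^hd\,\Big(S+\frac{n\|v\|}R\Big)\Big).$$

This proves (a). ∎

### B.2 Construction of the Matrices in (6)

Let $m_0:=\lceil16(d+\Lambda)\rceil$, and let $\Omega\in\mathbb R^{m_0\times n}$ have independent $\mathcal N(0,4/m_0)$ entries. For $k\le m_0$, the singular values of an $m_0\times k$ standard Gaussian matrix lie within $\sqrt k+\sqrt{2\Lambda}$ of $\sqrt{m_0}$, except with probability $2e^{-\Lambda}$ [Davidson and Szarek, 2001]. Applying this on the range of $B_{jh}$ gives

$$\|B_{jh}u\|\le\|\Omega B_{jh}u\|\le3\|B_{jh}u\|\qquad\text{for all }u.$$

Take $\Gamma_{jh}:=(\Omega B_{jh})^\top(\Omega B_{jh})$ and $g_{jh}:=(\operatorname{tr}\Gamma_{jh}^{\,l})^{1/l}$, where $l:=\lceil\log_2d\rceil+1$. Then (6) holds.

Forming the matrices $\Omega\Pi_{V_h^\perp}$ costs $\tilde O(nd^2S^2)$, and multiplying them by $X$ costs $\tilde O(npd)$. The rest costs $\tilde O(pd^2)$, which is $\tilde O(npd)$ because $d\le n$.

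## C Gaussian Measure near a Convex Boundary

The following lemma is a weak form of a theorem of Ball [1993], who obtained the sharp order $k^{1/4}$. We include a short proof of the version we use.

**Lemma C.1.** *Let $C\subseteq\mathbb R^k$ be closed and convex, and let $z\sim\mathcal N(\nu,\sigma^2I_k)$. The probability that $C$ contains $z$ but not the closed ball of radius $\eta$ around $z$ is at most $\sqrt k\,\eta/\sigma$.*

*Proof.* We may assume that $C\ne\mathbb R^k$. Let $\chi(x):=\min\{\eta,\ \operatorname{dist}(x,\mathbb R^k\setminus C)\}$. The boundary of $C$ is a null set, so it suffices to bound $\pi:=\mathbb P(0<\chi(z)<\eta)$. Almost everywhere on $\{0<\chi<\eta\}$ we have $\|\nabla\chi\|=1$.

The superlevel sets of $\chi$ are convex, so its total variation along any line is at most $2\eta$. Along a line, the conditional density of $z$ is at most $1/(\sigma\sqrt{2\pi})$. Hence, for every unit vector $e$,

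$$\mathbb E\,|e^\top\nabla\chi(z)|\le c_1\,\eta/\sigma,\qquad c_1:=\mathbb E\,|\mathcal N(0,1)|.$$

Now average over $e$ uniform on the sphere. For a standard Gaussian vector $g\in\mathbb R^k$ and any unit vector $u$,

$$\mathbb E|e^\top u|=\mathbb E|g_1|/\mathbb E\|g\|\ge c_1/\sqrt k.$$

So the averaged left side is at least $c_1\,\mathbb P(0<\chi(z)<\eta)/\sqrt k$, and the claim follows. ∎
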